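# Overlap dynamics of the layered Hebbian network: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Résumé.** — Nous donnons une preuve courte des équations d'évolution du réseau en couches de Domany, Meir et Kinzel, avec des motifs binaires indépendants et équiprobables et une entrée corrélée à un seul motif. Elle vaut à toute température, pour toute charge $\alpha>0$ et tout nombre fixé de couches.

**Abstract.** — We give a short proof of the evolution equations for the layered network of Domany, Meir and Kinzel, with independent unbiased binary patterns and an input correlated with a single pattern. It holds at every temperature, for every load $\alpha>0$ and any fixed number of layers. The main overlap and the noise variance converge almost surely, and the residual overlaps converge in law to independent Gaussian autoregressions.

**1.** The network of Domany, Meir and Kinzel [1] passes a spin configuration from layer to layer through Hebbian couplings. Meir and Domany [2] found by a saddle point calculation that two order parameters describe it in the limit of large layers. Patrick and Zagrebnov [3] gave a probabilistic derivation. They identified the second parameter as the variance of the *residual overlaps* and obtained a stochastic recursion for these overlaps. Their argument invokes the ergodic theorem, the Berry–Esseen theorem and the law of the iterated logarithm. Its delicate step is to calculate the conditional mean of each overlap to accuracy $o(N^{-1/2})$.

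We prove the whole system of equations of [3] without this calculation. Given one layer, the vector of overlaps on the next is an average of independent, identically distributed vectors. We locate its mean *in Euclidean norm*, for which the central limit theorem with no error term is enough (Sect. 4). A fourth moment bound shows that fluctuations add $\alpha$ to its squared length (Sect. 5). Symmetry between the patterns then gives the behaviour of each single residual overlap (Sect. 6). Zero and positive temperatures are treated together.

**2.** Each layer $t=1,2,\dots$ carries $N$ spins $S_i(t)=\pm1$ and $M$ patterns $\xi^p(t)\in\{-1,1\}^N$. All the $\xi_i^p(t)$ are independent fair signs. The dynamics is

$$
S_i(t+1)=\operatorname{sign}[h_i(t+1)+\phi_i(t+1)],\qquad
h_i(t+1)=\frac1N\sum_{p=1}^M\sum_{j=1}^N\xi_i^p(t+1)\,\xi_j^p(t)\,S_j(t). \tag{1}
$$

We put $\operatorname{sign}0=1$; the other choice works equally well. At temperature $\theta=0$ the noise $\phi$ is zero. At $\theta=1/\beta>0$ the $\phi_i(t)$ are independent of each other and of the patterns, with distribution function $(1+\tanh\beta x)/2$. The mean of a spin in the field $x$ is therefore

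$$
g(x)=\operatorname{sign}x\quad(\theta=0),\qquad g(x)=\tanh\beta x\quad(\theta>0).
$$

We use only that $|g|\le1$ and that $g$ is odd and continuous away from the origin.

All limits are taken as $N\to\infty$ with $M/N\to\alpha\in(0,\infty)$ and $t$ fixed. Networks of different sizes may be realized on a common probability space in any way.

**3.** Give the label $1$ to the pattern being retrieved, and put $n=M-1$. Write $\varepsilon_i(t)=\xi_i^1(t)$ and $\eta_i(t)=(\xi_i^p(t))_{p=2}^M\in\{-1,1\}^n$. The main overlap $m_N(t)$ and the residual overlaps $r_N^p(t)$, $p\ge2$, are defined by

$$
m_N(t)=\frac1N\sum_{i=1}^N S_i(t)\varepsilon_i(t),\qquad
u_N(t)=\frac1N\sum_{i=1}^N S_i(t)\eta_i(t),\qquad
r_N(t)=\sqrt N\,u_N(t).
$$

In this notation the field in (1) is

$$
h_i(t+1)=m_N(t)\,\varepsilon_i(t+1)+u_N(t)\cdot\eta_i(t+1). \tag{2}
$$

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, and $Z$ for a standard Gaussian variable.

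**Theorem.** *Let $\alpha>0$ and $\theta\ge0$. Suppose that the pair $(S(1),\xi^1(1))$ is independent of the collection of all other patterns and noise variables, and that $m_N(1)$ tends almost surely to a constant $m(1)$. Put $D(1)=1$, $\sigma_t=\sqrt{\alpha D(t)}$, and*

$$
\begin{aligned}
m(t+1)&=E\,g(m(t)+\sigma_tZ),\\
\chi(t)&=\sigma_t^{-1}E[Z\,g(m(t)+\sigma_tZ)],\\
D(t+1)&=1+\chi(t)^2D(t).
\end{aligned} \tag{3}
$$

*(a) For every $t$, almost surely,*

$$
m_N(t)\to m(t),\qquad |u_N(t)|^2\to\alpha D(t),\qquad \|u_N(t)\|_\infty\to0. \tag{4}
$$

*In particular, $M^{-1}\sum_{p\ge2}r_N^p(t)^2\to D(t)$.*

*(b) Any fixed finite family of the $r_N^p(t)$ converges jointly in law to the corresponding family of the variables*

$$
r^p(1)=z^p(1),\qquad r^p(t+1)=z^p(t+1)+\chi(t)\,r^p(t), \tag{5}
$$

*where the $z^p(t)$, $p\ge2$, $t\ge1$, are independent standard Gaussians. Thus, for each $t$, the $r^p(t)$ are independent centred Gaussians of variance $D(t)$.*

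The hypothesis covers the input of [3], a noisy copy of one pattern. By Fubini's theorem, (a) holds for almost every quenched system of patterns, almost surely in the remaining randomness.

In the next two sections $\eta$ is uniform on $\{-1,1\}^n$. Expanding the powers gives, for any fixed vector $v$,

$$
E(v\cdot\eta)^2=|v|^2,\qquad E(v\cdot\eta)^4\le3|v|^4. \tag{6}
$$

If $G$ is any random variable with $|G|\le1$, then $w=E[G\eta]$ satisfies $|w|^2=E[G\,w\cdot\eta]\le|w|$. Hence

$$
|E[G\eta]|\le1. \tag{7}
$$

**4.** We first find the mean overlaps produced by a field of the form (2).

**Lemma 1.** *Let $\mu_N\in\mathbb R$ and $u_N\in\mathbb R^n$ be deterministic, with $\mu_N\to m$, $|u_N|\to\sigma>0$ and $\|u_N\|_\infty\to0$. Let $\varepsilon$ be a fair sign independent of $\eta$, and put*

$$
h_N=\mu_N\varepsilon+u_N\cdot\eta,\qquad w_N=E[g(h_N)\eta],\qquad \chi=\sigma^{-1}E[Z\,g(m+\sigma Z)].
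$$

*Then $E[\varepsilon g(h_N)]\to E\,g(m+\sigma Z)$ and $|w_N-\chi u_N|\to0$.*

*Proof.* We drop the subscript $N$. For any sequence of vectors $a$ with $|a|$ bounded and $\|a\|_\infty\to0$,

$$
E\,e^{\mathrm i\,a\cdot\eta}=\prod_p\cos a^p=e^{-|a|^2/2}+o(1). \tag{8}
$$

Taking for $a$ the multiples of $u$, we see that $(\varepsilon,h)$ converges in law to $(\varepsilon,H)$, where $H=m\varepsilon+\sigma Z$ and $Z$ is independent of $\varepsilon$. Since $H\ne0$ almost surely, a jump of $g$ at the origin does not affect passage to the limit. Oddness of $g$ gives

$$
E[\varepsilon g(H)]=E\,g(m+\sigma Z),\qquad E[Zg(H)]=\sigma\chi,
$$

and the first assertion follows.

Next, $\|w\|_\infty\to0$. Indeed, let $p=p(N)$ maximize $|w^p|$ and put $h'=h-u^p\eta^p$. Then

$$
2w^p=E\,g(h'+u^p)-E\,g(h'-u^p).
$$

Both arguments lie within $2\|u\|_\infty$ of $h$, so both expectations tend to $E\,g(H)$.

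The error $v=w-\chi u$ therefore satisfies $\|v\|_\infty\to0$, and $|v|$ is bounded by (7). So (8) applies to the error itself. Write

$$
|v|^2=v\cdot w-\chi\,u\cdot v=E[(v\cdot\eta)\,g(h)]-\chi\,u\cdot v. \tag{9}
$$

Every subsequence has a further subsequence along which $|v|$ converges and $u\cdot v$ tends to some $c$. Along it, (8) for linear combinations of $u$ and $v$ shows that $(\varepsilon,u\cdot\eta,v\cdot\eta)$ converges in law to $(\varepsilon,\sigma Z,V)$. Here $(Z,V)$ is a centred Gaussian pair independent of $\varepsilon$, with $E[ZV]=c/\sigma$. Thus $E[V\mid\varepsilon,Z]=cZ/\sigma$. The variables $(v\cdot\eta)g(h)$ are bounded in $L^2$, hence uniformly integrable, and

$$
E[(v\cdot\eta)\,g(h)]\to E[Vg(H)]=\frac c\sigma E[Zg(H)]=c\chi .
$$

The two terms on the right of (9) cancel in the limit. Hence $|v|\to0$. ∎

**5.** Now we compare an empirical mean with its expectation. The updating rule plays no part here.

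**Lemma 2.** *Let $S$ be a random sign, depending on $\eta$ in any way. Let $X_1,\dots,X_N$ be independent copies of $S\eta$, with expectation $w$ and average $\bar X$. If $n\le AN$, then*

$$
E\Big(|\bar X|^2-|w|^2-\frac nN\Big)^4\le\frac C{N^2},
$$

*where $C$ depends only on $A$.*

*Proof.* Put $Y_i=X_i-w$ and

$$
L=\frac1N\sum_i w\cdot Y_i,\qquad Q=\frac1{N^2}\sum_{i\ne j}Y_i\cdot Y_j .
$$

Since $|X_i|^2=n$, separating the diagonal in $|\bar X|^2=N^{-2}\sum_{i,j}X_i\cdot X_j$ gives

$$
|\bar X|^2=\frac nN+\Big(1-\frac1N\Big)\big(|w|^2+2L\big)+Q. \tag{10}
$$

As $|w|\le1$ by (7), it suffices to show that $EL^4$ and $EQ^4$ are $O(N^{-2})$.

The sign $S$ disappears from even powers of $v\cdot S\eta$. Hence (6) yields

$$
E(v\cdot Y_1)^4\le16\,E(v\cdot X_1)^4\le48|v|^4
$$

for every fixed $v$. Take $v=w$, and then, conditionally on $Y_2$, take $v=Y_2$. Since $|Y_2|^2\le4n$,

$$
E(w\cdot Y_1)^4\le48,\qquad E(Y_1\cdot Y_2)^4\le48(4n)^2. \tag{11}
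$$

Expand $L^4$ and $Q^4$. A term in which some index occurs exactly once has zero expectation. The other terms contain at most two distinct indices for $L^4$ and at most four for $Q^4$, so they number $O(N^2)$ and $O(N^4)$. By Hölder's inequality, the expectation of each product is bounded by the corresponding quantity in (11). Therefore

$$
EL^4=O(N^{-4}\cdot N^2),\qquad EQ^4=O(N^{-8}\cdot N^4\cdot n^2),
$$

and both are $O(N^{-2})$. ∎

**6.** We now prove the theorem. Let $\mathcal F_0$ be generated by $(S(1),\xi^1(1))$, and let $\mathcal F_t$ be generated by $\mathcal F_0$ and the patterns and noise of the layers up to $t$. Put

$$
\nu_N(t)=E[m_N(t)\mid\mathcal F_{t-1}],\qquad w_N(t)=E[u_N(t)\mid\mathcal F_{t-1}].
$$

For $t\ge2$, equation (2) shows that, given $\mathcal F_{t-1}$, the triples $(S_i(t),\varepsilon_i(t),\eta_i(t))$, $i\le N$, are independent and identically distributed, with $\eta_i(t)$ uniform. For $t=1$, given $\mathcal F_0$, the vectors $S_i(1)\eta_i(1)$ are independent and uniform. In particular $w_N(1)=0$, while $\nu_N(1)=m_N(1)$.

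*Proof of (a).* Lemma 2 applies conditionally on every layer, with a deterministic constant. So does Hoeffding's inequality [4]: an average of $N$ independent variables in $[-1,1]$ differs from its mean by more than $\delta$ with probability at most $2e^{-N\delta^2/2}$. The bounds $C\delta^{-4}N^{-2}$ and $2Me^{-N\delta^2/2}$ are summable in $N$. By the Borel–Cantelli lemma, almost surely and for every $t$,

$$
m_N(t)-\nu_N(t)\to0,\qquad |u_N(t)|^2-|w_N(t)|^2\to\alpha,\qquad \|u_N(t)-w_N(t)\|_\infty\to0. \tag{12}
$$

For $t=1$ this gives (4). Suppose (4) holds for $t$. Since $D(t)\ge1$, Lemma 1 applies to almost every realization of the sequence $(m_N(t),u_N(t))$. It gives

$$
\nu_N(t+1)\to m(t+1),\qquad |e_N(t)|\to0,\qquad\text{where } e_N(t)=w_N(t+1)-\chi(t)u_N(t). \tag{13}
$$

Consequently $|w_N(t+1)|^2\to\alpha\chi(t)^2D(t)$ and $\|w_N(t+1)\|_\infty\to0$. Inserting these limits in (12) proves (4) for $t+1$.

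*Proof of (b).* Put $z_N(t)=\sqrt N\,(u_N(t)-w_N(t))$. Then, identically,

$$
r_N(1)=z_N(1),\qquad r_N(t+1)=z_N(t+1)+\chi(t)\,r_N(t)+\sqrt N\,e_N(t). \tag{14}
$$

Permute the labels $2,\dots,M$ in the same way on all layers. This preserves the law of the model, changes no spin, and permutes the coordinates of $e_N(t)$. These $n$ coordinates therefore have the same law. Averaging over them, and using (13) and bounded convergence, we get

$$
E\min\{1,\,N e_N^p(t)^2\}\le E\min\Big\{1,\,\frac Nn|e_N(t)|^2\Big\}\to0. \tag{15}
$$

So each fixed coordinate of the last term in (14) tends to zero in probability.

It remains to find the joint limit of the $z_N(t)$. Let $\lambda_t$ be fixed vectors supported on a fixed finite set of labels. Given $\mathcal F_{t-1}$, the variable $\lambda_t\cdot z_N(t)$ is $N^{-1/2}$ times a sum of $N$ independent, identically distributed, centred variables bounded by $2\sum_p|\lambda_t^p|$. By (6) their variance is

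$$
s_N^2=|\lambda_t|^2-(\lambda_t\cdot w_N(t))^2,
$$

which tends almost surely to $|\lambda_t|^2$. Hence

$$
E\big[e^{\mathrm i\lambda_t\cdot z_N(t)}\mid\mathcal F_{t-1}\big]=\Big(1-\frac{s_N^2}{2N}+O(N^{-3/2})\Big)^N\to e^{-|\lambda_t|^2/2}
$$

almost surely and in $L^1$. Since $z_N(t)$ is $\mathcal F_t$-measurable, conditioning successively from the last layer to the first gives

$$
E\exp\Big(\mathrm i\sum_{t\le T}\lambda_t\cdot z_N(t)\Big)\to\prod_{t\le T}e^{-|\lambda_t|^2/2}
$$

for every $T$. Thus the $z_N^p(t)$ converge jointly to independent standard Gaussians, and (14) becomes (5). The theorem is proved. ∎

The familiar form of the equations follows by evaluating (3). For $\theta=0$, use $E[Z\operatorname{sign}(x+Z)]=\sqrt{2/\pi}\,e^{-x^2/2}$. With the normalization $\operatorname{erf}x=\sqrt{2/\pi}\int_0^xe^{-y^2/2}\,dy$ of [3],

$$
m(t+1)=\operatorname{erf}\frac{m(t)}{\sqrt{\alpha D(t)}},\qquad
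\chi(t)=\sqrt{\frac2{\pi\alpha D(t)}}\,\exp\Big[-\frac{m(t)^2}{2\alpha D(t)}\Big],
$$

$$
D(t+1)=1+\frac2{\pi\alpha}\exp\Big[-\frac{m(t)^2}{\alpha D(t)}\Big]. \tag{16}
$$

For $\theta>0$, an integration by parts in $\chi(t)$ gives

$$
m(t+1)=E\tanh\beta(m(t)+\sigma_tZ),\qquad
\chi(t)=E\,\frac{\beta}{\cosh^2\beta(m(t)+\sigma_tZ)},
$$

$$
D(t+1)=1+\frac{\beta^2}{2\pi\alpha}\bigg[\int_{-\infty}^{\infty}\frac{e^{-y^2/(2\alpha D(t))}}{\cosh^2\beta(y+m(t))}\,dy\bigg]^2. \tag{17}
$$

Together with (5), these are equations (28) and (31)–(35) of [3].

**7.** The recursions for $m(t)$ and $D(t)$ are due to Meir and Domany [2]. A derivation in terms of signal and Gaussian noise appears in [5]. Equation (5), and the plan of conditioning on the preceding layer, come from [3], which is the closest earlier work.

The two lemmas also have antecedents. At zero temperature the coordinates of $w_N$ in Lemma 1 are Chow parameters of a threshold function. Their approximate proportionality to the weights, when the weights are small, is known in quantitative form [6, 7]. The idea of applying the central limit theorem to the linear part of a Boolean function is used in the "$2/\pi$ theorem" of [8]. Lemma 1 is a qualitative version, and its proof is short because no rate is needed. Identity (10) is Hoeffding's decomposition of a $U$-statistic [9].

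Finally, an example shows why we work in Euclidean norm. Take $\theta=0$, $\mu_N=0$, $n$ even and $u_N=N^{-1/2}(\tfrac12,1,\dots,1)$. The hypotheses of Lemma 1 hold. A sum of $n-1$ signs is never zero, so the first coordinate of $\eta$ never affects $\operatorname{sign}h_N$. The first coordinate of $w_N$ is then zero, while that of $\chi u_N$ is of order $N^{-1/2}$. Thus a coordinatewise estimate such as equation (26) of [3] does not follow from a Berry–Esseen bound alone, whose error is as large as the term sought. Inequality (15) replaces that estimate, and no local limit theorem is required.

#### References

[1] DOMANY E., MEIR R. and KINZEL W., *Europhys. Lett.* **2** (1986) 175.

[2] MEIR R. and DOMANY E., *Phys. Rev. Lett.* **59** (1987) 359; *Phys. Rev. A* **37** (1988) 608.

[3] PATRICK A. E. and ZAGREBNOV V. A., *J. Phys. France* **51** (1990) 1129.

[4] HOEFFDING W., *J. Amer. Statist. Assoc.* **58** (1963) 13.

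[5] DOMANY E., KINZEL W. and MEIR R., *J. Phys. A: Math. Gen.* **22** (1989) 2081.

[6] MATULEF K., O'DONNELL R., RUBINFELD R. and SERVEDIO R. A., Testing halfspaces, *SIAM J. Comput.* **39** (2010) 2004.

[7] O'DONNELL R. and SERVEDIO R. A., The Chow parameters problem, *SIAM J. Comput.* **40** (2011) 165.

[8] KHOT S., KINDLER G., MOSSEL E. and O'DONNELL R., *SIAM J. Comput.* **37** (2007) 319.

[9] HOEFFDING W., *Ann. Math. Statist.* **19** (1948) 293.
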